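\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\softmax}{softmax}

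\title{Accelerated Linear Convergence of a Randomized\\
Bregman--Kaczmarz Method without Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study row-action methods that select, among the solutions of a constrained least-squares problem, the minimizer of a $\mu$-strongly convex function. Leplat, Dong, and Yin proved that the randomized Bregman--Kaczmarz method needs $O(\norm{A}_F^2(\mu\theta)^{-1}\log(1/\varepsilon))$ steps when the equations are compatible with the constraint and an error bound holds with constant $\theta$. We remove the compatibility hypothesis and replace the dependence on $1/\theta$ by a dependence on $1/\sqrt\theta$. To do so, we add to each row step a drift along a running estimate of the optimal residual. The method needs no columns and no restarts. We first prove that it converges without any error bound. We then replace the squared residual in the error bound by its excess over the minimum. For a matrix with rows $a_1,\dots,a_m$, this gives the complexity $O((m+\sum_i\norm{a_i}/\sqrt{\mu\theta})\log(1/\varepsilon))$. The modified error bound is also necessary for a uniform linear rate. In the nonnegative quadratic geometry, and in every piecewise linear-quadratic geometry, convergence is almost surely linear for all data and all starting points. For the entropy on the simplex, it is linear exactly under strict complementarity, and hence for almost every right-hand side. This includes boundary solutions, where the original method fails to converge linearly even on exactly corrected data.
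\end{abstract}

\section{Introduction}
Let $A\in\RR^{m\times n}$ have nonzero rows $a_i^\top$, and let $f$ be proper, closed, and $\mu$-strongly convex. Given $b\in\RR^m$, we consider
\begin{equation}\label{eq:model}
 \min_x f(x)\qquad\text{subject to}\qquad
 x\in\argmin_{x'\in\dom f}\norm{Ax'-b}.
\end{equation}
The domain of $f$ carries a constraint such as nonnegativity or membership in the simplex. The inner problem fits the data under this constraint, and $f$ chooses one of the best fits. We denote the solution by $\hat x$.

The case $b\in A\dom f$ is the equality-constrained selector problem. It is solved by the randomized Bregman--Kaczmarz iteration
\begin{equation}\label{eq:BK}
 x_k=\nabla f^*(u_k),\qquad
 u_{k+1}=u_k-\eta_k\frac{a_{i_k}^\top x_k-b_{i_k}}{\norm{a_{i_k}}^2}\,a_{i_k},
\end{equation}
where $u_0\in\range(A^\top)$ and row $i$ has probability $\norm{a_i}^2/\norm A_F^2$. The main convergence theorem of Leplat, Dong, and Yin \cite[Theorem~5.15]{LDY} assumes feasibility and the error bound $\theta D_f^u(x,\hat x)\le\norm{Ax-b}^2$ for the Bregman distance. With the best stepsize in their estimate, $\eta_k=\mu$, it gives
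\begin{equation}\label{eq:LDY}
 \EE\,D_f^{u_k}(x_k,\hat x)\le
 \Bigl(1-\frac{\mu\theta}{2\norm A_F^2}\Bigr)^kD_f^{u_0}(x_0,\hat x).
\end{equation}

Noise easily destroys feasibility. The usual remedy is to project $b$ onto $\range(A)$ by column steps. With a constraint this is not enough, because the projection can lie outside $A\dom f$. For noisy constrained data, \cite{LDY} uses a separate projected method. Its guarantee is an $O(k^{-1/2})$ objective gap for an averaged iterate, and no particular minimizer is selected.

We show that one dual row-action method handles both situations at an accelerated linear rate. Without feasibility, the dual objective is unbounded in the direction of the optimal residual $w=b-A\hat x$. However, a displacement in this direction never increases the Bregman distance to $\hat x$. We therefore let the dual variable drift along an estimate of $w$ and analyze the iteration in a moving frame.

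\paragraph{Contribution and outline.}
We obtain the following results.
\begin{enumerate}
\item The method converges to $\hat x$ almost surely and in mean square whenever \eqref{eq:model} has a solution. No feasibility, error bound, or Lagrange multiplier is needed (Theorem~\ref{thm:conv}).
\item We introduce an excess-residual error bound, which is the inequality of \cite{LDY} when the problem is feasible. Under this bound, the time constant $2\norm A_F^2/(\mu\theta)$ of \eqref{eq:LDY} is replaced by
\[
 32m+\frac{56}{\sqrt{\mu\theta}}\sum_{i=1}^m\norm{a_i},
\]
for feasible and infeasible data alike (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).
\item The error bound is necessary for a uniform linear rate, with a matching constant (Proposition~\ref{prop:nec}).
\item A bound near the solution already gives the almost sure rate from every starting point. We verify it for all piecewise linear-quadratic selectors, and we decide exactly when it holds for the entropy (Propositions~\ref{prop:plq} and~\ref{prop:entropy}). No injectivity is assumed.
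\end{enumerate}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} describes the method, which is analyzed in Section~\ref{sec:theory}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related work and positioning}\label{sec:related}

\subsection{Bregman--Kaczmarz methods for feasible systems}
Strohmer and Vershynin \cite{SV} proved the expected linear rate of the Euclidean method, and Sch\"opfer and Lorenz \cite{SL} treated the sparse selector. Global error bounds for real-valued selectors are given in \cite{SLTW}. For the nonnegative and entropy geometries, \cite[Propositions~5.22 and~5.23]{LDY} gives local constants under injectivity conditions. The entropy result also requires an interior solution.

For feasible problems, a square-root dependence on the error-bound constant is known. It is obtained by restarting accelerated coordinate descent \cite{FQ,TNL}. Sampling proportionally to $\norm{a_i}$ comes from \cite{AQRY}. These analyses compare the iterates with a dual solution, which does not exist when $b\notin A\dom f$.

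\subsection{Inconsistent systems and infeasible constraints}
On inconsistent data, the basic method approaches the solution only up to an error governed by the noise \cite{Needell}. Extended methods remove this error by column steps, both in Euclidean geometry \cite{ZF} and in Bregman geometry \cite{SLTW,DXYY}. For least squares, they replace $b$ by its projection onto $\range(A)$. They solve \eqref{eq:model} only if this projection belongs to $A\dom f$.

Augmented Lagrangian methods are known to approach the closest feasible problem \cite{CG,ACT}. Each of their steps solves an optimization problem involving the whole matrix. The block-coordinate method of \cite{LM} allows inconsistent equations and has sublinear guarantees.

\subsection{Variance reduction and primal--dual methods}
Storing one residual per row is the idea of SAGA \cite{SAGA}; see also the coordinate estimator of \cite{SEGA}. Bregman variance reduction is studied in \cite{DEH}, with linear rates under relative strong convexity. Up to the choice of parameters, our update has the form of the stochastic primal--dual methods of \cite{ZX,LZ,CERS}, applied to the least-squares loss with a mirror step in the primal variable. Their accelerated linear rates use strong convexity of the primal objective. The least-squares loss need not have this property.

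\subsection{Positioning of the present work}
The form of the update is thus familiar, and the contribution is its convergence theory for \eqref{eq:model}. To our knowledge, no earlier row-action method has a proved linear rate for this problem in a general geometry when the constraint contributes to the inconsistency. For real-valued $f$, we dispense with the column steps of \cite{SLTW,DXYY} and obtain the accelerated rate. For feasible data, we obtain the square-root dependence of the restarted methods without restarting.

Several proof devices are borrowed. Subtracting a linear trend from divergent iterates is standard in the study of inconsistent splitting methods \cite{BM}. Comparison with a moving point is used in online optimization \cite{Zinkevich}. Our path-length estimate adapts a \L ojasiewicz-type argument \cite{KNS}, and the passage from tail sums to exponential decay is classical \cite{Komornik}. Deterministic acceleration without restarts under quadratic growth is studied in \cite{ADLR}.

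\section{Preliminaries}\label{sec:prelim}

\subsection{Bregman distances and mirror maps}
Norms without a subscript are Euclidean or spectral. The conjugate $f^*$ is finite and differentiable. Its gradient is $1/\mu$-Lipschitz and takes values in $\dom f$. For $x=\nabla f^*(u)$, the Bregman distance to $\hat x$ satisfies
\begin{equation}\label{eq:breg}
 D_f^u(x,\hat x)=f^*(u)-\ip{u}{\hat x}+f(\hat x)\ge\frac\mu2\norm{x-\hat x}^2.
\end{equation}

\subsection{Rows, weights, and sampling}
We write $e_i$ for the coordinate vectors of $\RR^m$, $A_j$ for column $j$ of $A$, and $A_J$ for the submatrix with columns in $J$. We set
\[
 S=\sum_{i=1}^m\norm{a_i}\le\sqrt m\,\norm A_F,\qquad
 \widetilde\sigma=\min\{\sigma_{\min}^+(A_J):A_J\ne0\},
\]
where $\sigma_{\min}^+$ is the smallest positive singular value. The smallest nonzero magnitude of an entry of $\hat x$ is $|\hat x|_{\min}$. Minima over empty sets are $+\infty$. For a nonnegative diagonal matrix $W$, let $\ip{y}{z}_W=y^\top Wz$ and $\norm y_W^2=\ip yy_W$.

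The row indices $i_0,i_1,\dots$ are independent, with probabilities $p_i>0$. The symbol $\EE_k$ denotes expectation given $i_0,\dots,i_{k-1}$. A nonnegative supermartingale $X_k$ converges almost surely, and it ever exceeds a level $t>0$ with probability at most $\EE X_0/t$ (Ville's inequality). We also use the Robbins--Siegmund lemma \cite{RS}: if $X_k,Y_k,Z_k$ are nonnegative and adapted, and $\EE_kX_{k+1}\le X_k-Y_k+Z_k$, then $\sum Y_k<\infty$ almost surely on the event $\sum Z_k<\infty$.

\section{The selector problem and the algorithm}\label{sec:method}

\subsection{The least-squares selector}
Throughout, we assume that the inner minimum in \eqref{eq:model} is attained. This holds for every $b$ if $\dom f$ is polyhedral or compact. All inner minimizers have the same image $\hat b$, and $\hat x$ is the unique minimizer of $f$ subject to $Ax=\hat b$. Put $w=b-\hat b$. For $v\in\RR^m$, define
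\[
 x(v)=\nabla f^*(A^\top v),\qquad r(v)=Ax(v)-\hat b,\qquad s(v)=-\ip{w}{r(v)},
\]
and
\[
 \cD(v)=D_f^{A^\top v}(x(v),\hat x)=f^*(A^\top v)-\ip v{\hat b}+f(\hat x).
\]

\begin{lemma}[The Bregman distance in dual coordinates]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item The function $\cD$ is convex, $\nabla\cD=r$, and
$\cD(v+te_i)\le\cD(v)+t\,r_i(v)+t^2\norm{a_i}^2/(2\mu)$.
\item We have $s\ge0$. Hence $t\mapsto\cD(v+tw)$ is nonincreasing. Moreover,
\begin{equation}\label{eq:excess}
 \norm{Ax(v)-b}^2-\norm{A\hat x-b}^2=\norm{r(v)}^2+2s(v).
\end{equation}
\item We have $\inf_v\cD(v)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from the Lipschitz continuity of $\nabla f^*$. The point $\hat b$ is closest to $b$ in the convex set $A\dom f$, so $\ip{w}{Ax-\hat b}\le0$ for $x\in\dom f$. This gives $s\ge0$. Expanding $\norm{r-w}^2-\norm w^2$ gives \eqref{eq:excess}. Finally, $V(y)=\inf\{f(x):Ax=y\}$ is proper and convex, and it is closed because $f$ has compact sublevel sets. Its conjugate is $f^*\circ A^\top$. The identity $V^{**}(\hat b)=V(\hat b)=f(\hat x)$ is the third part.
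\end{proof}

\subsection{Row steps with a residual drift}
Algorithm~\ref{alg:main} stores an estimate $z_k$ of the unknown vector $w$. Each iteration moves the dual variable along $A^\top z_k$, takes a Bregman--Kaczmarz step for the right-hand side $b-z_k$, and corrects one entry of $z_k$.

\begin{algorithm}[ht]
\caption{Randomized Bregman--Kaczmarz method with residual drift}\label{alg:main}
\begin{algorithmic}[1]
\Require $v_0,z_0\in\RR^m$, probabilities $p_i$, positive parameters $\gamma_i,\tau,\beta$
\State $u_0\gets A^\top v_0$, \quad $h_0\gets A^\top z_0$
\For{$k=0,1,\dots$}
\State $\tilde u_k\gets u_k+\tau h_k$, \quad $x_k\gets\nabla f^*(\tilde u_k)$
\State Draw $i=i_k$ and set $\delta_{k,i}\gets a_i^\top x_k-b_i+z_{k,i}$
\State $u_{k+1}\gets\tilde u_k-\gamma_i\delta_{k,i}\,a_i$
\State $z_{k+1}\gets z_k-(\beta/p_i)\delta_{k,i}\,e_i$, \quad
       $h_{k+1}\gets h_k-(\beta/p_i)\delta_{k,i}\,a_i$
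\EndFor
\end{algorithmic}
\end{algorithm}

An iteration uses one row, one mirror map, and $O(n)$ further operations. The default start is $v_0=z_0=0$. We have $h_k=A^\top z_k$, $u_k=A^\top v_k$, and $\tilde u_k=A^\top\tilde v_k$, where
\begin{equation}\label{eq:vupdate}
 \tilde v_k=v_k+\tau z_k,\qquad v_{k+1}=\tilde v_k-\gamma_i\delta_{k,i}e_i.
\end{equation}
The error of the iterate $x_k$ is measured by
\[
 D_k=D_f^{\tilde u_k}(x_k,\hat x)=\cD(\tilde v_k).
\]

\subsection{Choice of the parameters}
Put $G_i=p_i\gamma_i$ and $G=\diag(G_i)$. All results on Algorithm~\ref{alg:main} assume that
\begin{equation}\label{eq:param}
 \gamma_i\norm{a_i}^2\le\mu,\qquad
 \frac{4\tau\beta}{p_i}\le G_i\le\tau\qquad(i=1,\dots,m).
\end{equation}
In particular, $\beta\le p_i/4$. One admissible choice keeps the sampling and the stepsize of \eqref{eq:LDY}:
\begin{equation}\label{eq:choice1}
 p_i=\frac{\norm{a_i}^2}{\norm A_F^2},\qquad
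 \gamma_i=\frac{\mu}{\norm{a_i}^2},\qquad
 \tau=\frac{\mu}{\norm A_F^2},\qquad \beta=\frac14\min_ip_i.
\end{equation}
A second choice allows acceleration. With $\ell_i=\norm{a_i}+S/m$, take
\begin{equation}\label{eq:choice2}
 p_i=\frac{\ell_i}{2S},\qquad\gamma_i=\frac{\mu}{\ell_i^2},\qquad
 0<\beta\le\frac1{8m},\qquad\tau=\frac{\mu}{16S^2\beta}.
\end{equation}
It is admissible because $4\tau\beta/p_i=G_i=\mu/(2S\ell_i)\le\mu m/(2S^2)\le\tau$.

\section{Convergence analysis}\label{sec:theory}
We start with two inequalities that hold in every geometry. The first shows that an energy decreases in expectation. The second compares the accumulated energy with an arbitrary deterministic path. A straight path gives convergence, and a gradient trajectory gives the accelerated rate. We then examine when the error bound holds.

\paragraph{Recovery of existing results.}
Setting $\tau=\beta=0$ and $z_0=0$ in Algorithm~\ref{alg:main} gives back a constant-step iteration of the form \eqref{eq:BK}. For feasible data, the estimate \eqref{eq:rowstep} below then yields \eqref{eq:LDY}. Remark~\ref{rem:direct} gives the direct analogue of this contraction for infeasible data.

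\subsection{A one-step energy inequality}
Write $r_k=r(\tilde v_k)$, $s_k=s(\tilde v_k)$, and
\[
 q_k=w-z_k,\qquad\delta_k=Ax_k-b+z_k=r_k-q_k.
\]
With $M=(\tau I+G)/\beta$, define the energy and the dissipation by
\[
 \Psi_k=\cD(v_k)+\tfrac12\norm{q_k}_M^2,\qquad
 Q_k=\tau s_k+\tau\norm{q_k}^2+\tfrac14\norm{\delta_k}_G^2.
\]
The diagonal entries of $M$ lie in $[\tau/\beta,2\tau/\beta]$. Thus $\Psi_0\le\cD(v_0)+(\tau/\beta)\norm{w-z_0}^2$. For feasible data and $z_0=0$, we have $\Psi_0=D_0$.

\begin{proposition}[One-step inequalities]\label{prop:step}
For every $k$,
\begin{align}
 \EE_k\Psi_{k+1}&\le\Psi_k-Q_k,\label{eq:descent}\\
 \EE_k\Psi_{k+1}&\le D_k+\frac{5}{4\beta}Q_k,\label{eq:upper}\\
 D_k&\le2\Psi_k.\label{eq:DPsi}
\end{align}
\end{proposition}

\begin{proof}
Convexity at $\tilde v_k$ and $z_k=w-q_k$ give
\begin{equation}\label{eq:drift}
 D_k\le\cD(v_k)+\tau\ip{r_k}{z_k}
 =\cD(v_k)-\tau s_k-\tau\norm{q_k}^2-\tau\ip{q_k}{\delta_k}.
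\end{equation}
Lemma~\ref{lem:basic} and $\gamma_i\norm{a_i}^2\le\mu$ give
\begin{equation}\label{eq:rowstep}
 \EE_k\cD(v_{k+1})\le D_k-\ip{r_k}{\delta_k}_G+\tfrac12\norm{\delta_k}_G^2
 =D_k-\ip{q_k}{\delta_k}_G-\tfrac12\norm{\delta_k}_G^2.
\end{equation}
Since $q_{k+1}=q_k+(\beta/p_i)\delta_{k,i}e_i$, every nonnegative diagonal matrix $W$ satisfies
\begin{equation}\label{eq:memory}
 \EE_k\norm{q_{k+1}}_W^2=\norm{q_k}_W^2+2\beta\ip{q_k}{\delta_k}_W
 +\beta^2\sum_i\frac{W_i}{p_i}\delta_{k,i}^2.
\end{equation}
For $W=M$, condition \eqref{eq:param} gives $\beta^2M_i/p_i\le2\tau\beta/p_i\le G_i/2$. Add half of \eqref{eq:memory} to \eqref{eq:rowstep}. The terms $\ip{q_k}{\delta_k}_G$ cancel, and
\begin{equation}\label{eq:middle}
 \EE_k\Psi_{k+1}\le D_k+\tfrac12\norm{q_k}_M^2+\tau\ip{q_k}{\delta_k}
 -\tfrac14\norm{\delta_k}_G^2.
\end{equation}
Inserting \eqref{eq:drift} proves \eqref{eq:descent}.

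Next, $\tau^2/G_i\le\tau/(4\beta)$ by \eqref{eq:param}. Young's inequality therefore gives
\begin{equation}\label{eq:young}
 \tau|\ip{q_k}{\delta_k}|\le\tfrac14\norm{\delta_k}_G^2+\frac{\tau}{4\beta}\norm{q_k}^2.
\end{equation}
The right side of \eqref{eq:middle} is then at most $D_k+\frac{5\tau}{4\beta}\norm{q_k}^2$, which proves \eqref{eq:upper}. Finally, \eqref{eq:drift} and \eqref{eq:young} give $D_k\le\Psi_k+Q_k$, and \eqref{eq:descent} gives $Q_k\le\Psi_k$.
\end{proof}

Thus $\Psi_k$ is a nonnegative supermartingale. Inconsistency adds no error term to \eqref{eq:descent}. It contributes the additional decrease $\tau s_k$.

\subsection{Convergence without an error bound}
The next inequality charges a comparison path only for its deviation from the uniform motion $\tau w$. Its proof is in Appendix~\ref{app:comparison}.

\begin{proposition}[Comparison with a moving point]\label{prop:compare}
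Let $y_0=v_0$, and let $y_1,\dots,y_K\in\RR^m$ be deterministic. Put $L=\sum_{k=0}^{K-1}\norm{y_{k+1}-y_k-\tau w}$. Then
\begin{equation}\label{eq:compare}
 \sum_{k=0}^K\EE\Psi_k\le\frac{4\Psi_0}{\beta}
 +2\sum_{k=1}^K\cD(y_k)+\frac{2L^2}{\tau}.
\end{equation}
\end{proposition}

\begin{theorem}[Convergence in every geometry]\label{thm:conv}
For every starting pair, every $v\in\RR^m$, and every $K\ge1$,
\begin{equation}\label{eq:sublinear}
 \EE\Psi_K\le2\cD(v)+\frac1{K+1}
 \Bigl(\frac{4\Psi_0}{\beta}+\frac{2\norm{v-v_0}^2}{\tau}\Bigr).
\end{equation}
Consequently, $\Psi_k\to0$ almost surely and in mean. Moreover, $x_k\to\hat x$ and $z_k\to b-A\hat x$ almost surely and in mean square.
\end{theorem}

\begin{proof}
Take $y_k=v+k\tau w$ for $k\ge1$. Then $L=\norm{v-v_0}$, and $\cD(y_k)\le\cD(v)$ by Lemma~\ref{lem:basic}. Since $\EE\Psi_k$ is nonincreasing, \eqref{eq:compare} gives \eqref{eq:sublinear}. As $\inf\cD=0$, we get $\EE\Psi_k\to0$. The almost sure limit of $\Psi_k$ is then zero by Fatou's lemma. The remaining claims follow from \eqref{eq:breg}, \eqref{eq:DPsi}, and the definition of $\Psi_k$.
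\end{proof}

\subsection{Accelerated linear convergence}
For infeasible data, the residual stays away from zero. We therefore measure the excess of its square over the optimal value.

\begin{assumption}[Excess-residual error bound]\label{ass:eb}
There are $\theta>0$ and $\bar D\in(0,\infty]$ such that
\begin{equation}\label{eq:eb}
 \theta\,\cD(v)\le\norm{Ax(v)-b}^2-\norm{A\hat x-b}^2
 \qquad\text{whenever }\cD(v)\le\bar D.
\end{equation}
\end{assumption}

For feasible data, this is the inequality of \cite[Assumption~5.14]{LDY}, imposed on a sublevel set. By \eqref{eq:excess}, it follows in general from that inequality for the corrected system $Ax=\hat b$. It is strictly weaker, as Remark~\ref{rem:boundary} will show.

\begin{theorem}[Linear convergence without feasibility]\label{thm:main}
Let Assumption~\ref{ass:eb} hold, and set
\begin{equation}\label{eq:N}
 N=\frac4\beta+\frac{12}{\tau\theta}.
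\end{equation}
For every starting pair, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item If $\bar D=\infty$, then $\EE D_k\le2\exp(1-k/N)\,\Psi_0$ for all $k$.
\item For any $\bar D$, there is an event $\Omega$ of probability at least $1-\Psi_0/\bar D$ such that
$\EE[D_k\one_\Omega]\le2\exp(1-k/N)\,\Psi_0$ for all $k$.
\item For any $\bar D$, however small, $\limsup_{k\to\infty}k^{-1}\log D_k\le-1/N$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:tail}
 \sum_{k=0}^\infty\EE\Psi_k\le N\Psi_0\qquad\text{if }\Psi_0\le\bar D.
\end{equation}
Let $y(t)$ solve $y'=w-r(y)$ with $y(0)=v_0$. The solution is global because $r$ is Lipschitz. Put $d(t)=\cD(y(t))$. Along this trajectory,
\[
 -d'=\norm r^2+s=\tfrac12\norm r^2+\tfrac12\bigl(\norm r^2+2s\bigr).
\]
Hence $d$ is nonincreasing, and \eqref{eq:eb} applies at all times. By \eqref{eq:excess} and the arithmetic--geometric mean inequality,
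\[
 -d'\ge\frac\theta2\,d,\qquad -d'\ge\norm r\sqrt{\theta d}.
\]
If $d$ reaches zero, then $d$ and $r$ remain zero. Integration gives
\[
 \int_0^\infty d(t)\,dt\le\frac{2d(0)}\theta,\qquad
 \int_0^\infty\norm{y'(t)-w}\,dt\le2\sqrt{\frac{d(0)}\theta}.
\]
For $y_k=y(k\tau)$, it follows that $\sum_{k\ge1}\cD(y_k)\le2\Psi_0/(\tau\theta)$ and $L^2\le4\Psi_0/\theta$. Proposition~\ref{prop:compare} now proves \eqref{eq:tail}.

Let $\Omega_k$ be the event that $\Psi_j\le\bar D$ for all $j\le k$. Set $\psi_k=\EE[\Psi_k\one_{\Omega_k}]$ and $T_k=\sum_{j\ge k}\psi_j$. The sequence $\psi_k$ is nonincreasing by \eqref{eq:descent}. The pairs $(v_k,z_k)$ form a time-homogeneous Markov chain, so \eqref{eq:tail} can be applied conditionally from time $k$. This gives
\[
 T_k\le\EE\Bigl[\one_{\Omega_k}\sum_{j\ge k}\EE_k\Psi_j\Bigr]
 \le N\psi_k=N(T_k-T_{k+1}).
\]
Therefore $T_k\le N\exp(-k/N)\Psi_0$. With $K=\lceil N\rceil$ and $k\ge K-1$, monotonicity gives
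\begin{equation}\label{eq:psi}
 \psi_k\le\frac{T_{k-K+1}}K\le\exp(1-k/N)\,\Psi_0.
\end{equation}
For $k<K-1$, the last bound follows from $\psi_k\le\Psi_0$. Take $\Omega=\bigcap_k\Omega_k$. Ville's inequality and \eqref{eq:DPsi} give the first two claims.

For the third claim, let $\Omega^{(l)}$ be the event that $\Psi_j\le\bar D$ for all $j\ge l$. Applying \eqref{eq:psi} from time $l$ gives
\[
 \EE[\Psi_k\one_{\Omega^{(l)}}]\le\exp(1-(k-l)/N)\,\Psi_0\qquad(k\ge l).
\]
For each $\rho<1/N$, the series $\sum_k\exp(\rho k)\Psi_k$ is thus almost surely finite on $\Omega^{(l)}$. The union of these events has probability one by Theorem~\ref{thm:conv}. Use \eqref{eq:DPsi} and let $\rho$ increase to $1/N$ along a sequence.
\end{proof}

\begin{corollary}[Explicit time constants]\label{cor:rates}
Let Assumption~\ref{ass:eb} hold, and use the parameters \eqref{eq:choice2}.
\begin{enumerate}
\item The choice $\beta=1/(8m)$, which does not involve $\theta$, gives $N\le32m+24\norm A_F^2/(\mu\theta)$.
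\item The choice $\beta=\min\{1/(8m),\sqrt{\mu\theta}/(7S)\}$ gives
\[
 N\le32m+\frac{56\,S}{\sqrt{\mu\theta}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $N=4/\beta+192S^2\beta/(\mu\theta)$. In the first case, use $S^2\le m\norm A_F^2$. In the second, $4/\beta\le32m+28S/\sqrt{\mu\theta}$, and the other term is at most $28S/\sqrt{\mu\theta}$.
\end{proof}

For rows of unit length, \eqref{eq:LDY} guarantees a constant reduction of the error after order $1/(\mu\theta)$ passes over the data. Corollary~\ref{cor:rates} guarantees it after order $1+1/\sqrt{\mu\theta}$ passes. Some dependence on $m$ is unavoidable without feasibility, since $\hat x$ can depend on every entry of $b$.

\begin{remark}[An error bound at the iterates only]\label{rem:direct}
In \cite{LDY}, the error bound is required only at the iterates. This weaker requirement gives a nonaccelerated contraction here as well. For the choice \eqref{eq:choice1}, we have $G=\tau I$. Since $\norm{r_k}^2\le5(\norm{q_k}^2+\frac14\norm{\delta_k}^2)$, the inequality in \eqref{eq:eb} at $\tilde v_k$ gives $D_k\le5Q_k/(\tau\theta)$. Combining \eqref{eq:descent} and \eqref{eq:upper} yields
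\[
 \EE_k\Psi_{k+1}\le\Bigl(1-\frac1{N_0+1}\Bigr)\Psi_k,\qquad
 N_0=\frac{5\norm A_F^2}{\mu\theta}+\frac5{\min_ip_i}.
\]
\end{remark}

\subsection{Necessity of the error bound}
For a fixed level $\bar D$, call an integer $K\ge1$ a \emph{halving time} if $\EE\Psi_K\le\Psi_0/2$ for every starting pair with $\Psi_0\le\bar D$. Under Assumption~\ref{ass:eb}, every integer $K\ge2N$ is a halving time, by \eqref{eq:tail} and monotonicity. The converse holds on every instance.

\begin{proposition}[Converse]\label{prop:nec}
If $K$ is a halving time, then Assumption~\ref{ass:eb} holds at the same level with $\theta=1/(20\tau K)$.
\end{proposition}

\begin{proof}
Fix $v$ with $d:=\cD(v)\le\bar D$. Start from $v_0=v$ and $z_0=w$, so that $\Psi_0=d$. By \eqref{eq:vupdate},
\[
 \EE v_K-v=K\tau w-\sum_{k<K}\EE[\tau q_k+G\delta_k].
\]
Since $G_i\le\tau$, we have $\norm{\tau q_k+G\delta_k}^2\le5\tau Q_k$. Also $\sum_k\EE Q_k\le d$ by \eqref{eq:descent}. The last sum in the display therefore has norm at most $\sqrt{5\tau Kd}$. Convexity of $\cD$ and Young's inequality give
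\[
 \frac d2\ge\EE\cD(v_K)\ge d-\tau Ks(v)-\norm{r(v)}\sqrt{5\tau Kd}
 \ge\frac{3d}4-\tau K\bigl(s(v)+5\norm{r(v)}^2\bigr).
\]
Hence $d\le20\tau K(\norm{r(v)}^2+2s(v))$.
\end{proof}

If $\theta$ is the best constant in \eqref{eq:eb}, the smallest halving time thus lies between $1/(20\tau\theta)$ and $\lceil8/\beta+24/(\tau\theta)\rceil$.

\subsection{Sparse, nonnegative, and simplex geometries}
If $f$ is real-valued, the global error bounds of \cite{SL,SLTW} can be applied to $Ax=\hat b$. They give Assumption~\ref{ass:eb} with $\bar D=\infty$. For example, let $f(x)=\lambda\norm x_1+\frac12\norm x^2$ and $\hat x\ne0$. By \cite{SL}, we have $\cD\le\widetilde\sigma^{-2}(1+2\lambda/|\hat x|_{\min})\norm r^2$. The expected rate of Theorem~\ref{thm:main} then holds for inconsistent data, and the tuned parameters give
\[
 N\le32m+\frac{56\,S}{\widetilde\sigma}\sqrt{1+\frac{2\lambda}{|\hat x|_{\min}}}.
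\]

We now consider selectors that contain a constraint. The proofs are in Appendix~\ref{app:geometry}. A convex function is piecewise linear-quadratic if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. An example is the sum of a convex quadratic, an $\ell_1$ term, and the indicator $\iota_C$ of a polyhedron $C$.

\begin{proposition}[Piecewise linear-quadratic selectors]\label{prop:plq}
Let $A$ and $b$ be arbitrary.
\begin{enumerate}
\item If $f$ is piecewise linear-quadratic, then Assumption~\ref{ass:eb} holds for some $\theta$ and $\bar D$. Hence Algorithm~\ref{alg:main} converges linearly, almost surely, from every starting pair.
\item If $f=\iota_{\RR^n_+}+\frac12\norm\cdot^2$, then the assumption holds for every finite $\bar D$ with
\[
 \theta=\widetilde\sigma^2\min\bigl\{2,\ |\hat x|_{\min}^2/\bar D\bigr\}.
\]
\end{enumerate}
\end{proposition}

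The error bound in the first part is a standard consequence of Robinson's theorem \cite{Robinson}. The second part supplies the computable constant discussed in \cite[Section~4.3]{LDY}, with no added regularity. Indeed, for feasible data the iteration \eqref{eq:BK} with $\eta_k=\mu$ never increases the Bregman distance. Taking $\bar D$ equal to the initial distance therefore makes \eqref{eq:LDY} global.

For the entropy on the simplex $\Delta_n$, we can take $\mu=1$. Let $J=\supp\hat x$, and define
\[
 c_j=\ip{w}{\hat b-A_j},\qquad c_{\min}=\min_{j\notin J}c_j,\qquad
 \Sigma=\sum_{j\in J}\hat x_j(A_j-\hat b)(A_j-\hat b)^\top.
\]
The numbers $c_j$ are the multipliers of the constraints $x_j\ge0$ in the inner least-squares problem. They are nonnegative, and they vanish on $J$ because $\ip c{\hat x}=0$. Thus $c_{\min}>0$ is strict complementarity. Let $\lambda_+$ be the smallest positive eigenvalue of $\Sigma$.

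\begin{proposition}[Entropy dichotomy]\label{prop:entropy}
Let $f(x)=\sum_jx_j\log x_j+\iota_{\Delta_n}(x)$, and let $A$ and $b$ be arbitrary.
\begin{enumerate}
\item If $c_{\min}>0$, then for every $0<\theta<2\min\{\lambda_+,c_{\min}\}$, Assumption~\ref{ass:eb} holds with some $\bar D>0$. Hence Algorithm~\ref{alg:main} converges linearly, almost surely, from every starting pair.
\item If $c_{\min}=0$, then $\sum_k\norm{Ax_k-\hat b}=\infty$ almost surely, from every starting pair. In particular, convergence is not linear.
\item For fixed $A$, we have $c_{\min}>0$ for all $b$ outside a finite union of hyperplanes.
\end{enumerate}
\end{proposition}

\begin{remark}[Correcting the data can destroy the linear rate]\label{rem:boundary}
Suppose that $c_{\min}>0$ and that $\hat x$ has a zero entry. Run \eqref{eq:BK} with bounded stepsizes on the exact right-hand side $\hat b$. If $\sum_k\norm{x_k-\hat x}$ were finite, then $u_k$ would be bounded. The points $\softmax(u_k)$ would stay away from the boundary, which is impossible. So this iteration does not converge linearly. By \eqref{eq:LDY}, the error bound for $Ax=\hat b$ fails on every sublevel set. Assumption~\ref{ass:eb} still holds, because the term $2s$ controls the mass outside $J$.
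\end{remark}

\subsection{Summary of the theoretical hierarchy}
The hypotheses enter in three stages.
\begin{enumerate}
\item Existence of $\hat x$ suffices for Propositions~\ref{prop:step} and~\ref{prop:compare}, and hence for convergence.
\item The excess-residual bound on a sublevel set is equivalent to a uniform halving time there. It gives the almost sure rate from every starting pair.
\item The same bound on the whole space gives the rate in expectation without an exceptional event.
\end{enumerate}

\section{A worked example}\label{sec:example}
Take the entropy on $\Delta_3$, $A=I_3$, and $b=(1,1,-1)$. Then
\[
 \hat x=\hat b=(\tfrac12,\tfrac12,0),\qquad w=(\tfrac12,\tfrac12,-1),\qquad
 c_{\min}=\tfrac32,\qquad\lambda_+=\tfrac12.
\]
A range correction leaves $b$ unchanged, so the range-corrected problem is infeasible. The iteration \eqref{eq:BK} on $b$ with a constant stepsize $\eta$ almost surely fails to converge to $\hat x$. Indeed, each use of row $1$ changes $\log(x_{k,1}/x_{k,2})$ by $\eta(1-x_{k,1})$, and this jump would tend to $\eta/2$. On the exact data $\hat b$, the same iteration does not converge linearly, by Remark~\ref{rem:boundary}. Algorithm~\ref{alg:main} uses only $b$ and converges linearly almost surely. The third part of Theorem~\ref{thm:main} applies with any $\theta\in(0,1)$.

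\section{Conclusion}\label{sec:conclusion}
A drift along the estimated residual extends the Bregman--Kaczmarz selector theory to constrained problems with inconsistent data. The resulting method converges whenever the problem has a solution. An excess-residual error bound characterizes uniform linear convergence, and its constant enters the tuned rate through a square root.

Some limitations remain. The tuned parameters require a lower bound on $\theta$, although every admissible choice converges linearly under the error bound. When the bound holds only on a sublevel set, our rate holds almost surely, and in expectation only outside an exceptional event. The drift costs $O(n)$ operations even for sparse rows. We have not optimized the numerical constants or tested the method numerically.

\appendix
\section{Proof of the comparison inequality}\label{app:comparison}
We prove Proposition~\ref{prop:compare}. Let $\Lambda=(\tau I-G)/\beta$. By \eqref{eq:param}, we have $0\le\Lambda_i\le\tau/\beta\le M_i$. Define
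\[
 \zeta_k=v_k-k\tau w-\Lambda q_k,\qquad\omega_k=y_k-k\tau w.
\]
The updates of $v_k$ and $q_k$, together with $\gamma_i+\Lambda_i\beta/p_i=\tau/p_i$, give
\[
 \zeta_{k+1}=\zeta_k-\tau\Bigl(q_k+\frac{\delta_{k,i}}{p_i}e_i\Bigr),\qquad i=i_k.
\]
The vector in parentheses has conditional mean $r_k$. Its conditional second moment is $\norm{q_k}^2+2\ip{q_k}{\delta_k}+\sum_i\delta_{k,i}^2/p_i$. Moreover,
\[
 \zeta_k-\omega_{k+1}=\tilde v_k-y_{k+1}+\tau q_k-\Lambda q_k.
\]
Expanding the square and using $r_k=q_k+\delta_k$, we obtain
\begin{align*}
 \EE_k\norm{\zeta_{k+1}-\omega_{k+1}}^2
 ={}&\norm{\zeta_k-\omega_{k+1}}^2-2\tau\ip{r_k}{\tilde v_k-y_{k+1}}-\tau^2\norm{q_k}^2\\
 &+2\tau\norm{q_k}_\Lambda^2+2\tau\ip{q_k}{\delta_k}_\Lambda
 +\tau^2\sum_i\frac{\delta_{k,i}^2}{p_i}.
\end{align*}
Convexity gives $\ip{r_k}{\tilde v_k-y_{k+1}}\ge D_k-\cD(y_{k+1})$. Condition \eqref{eq:param} gives
\[
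 2\tau\norm{q_k}_\Lambda^2+\tau^2\sum_i\frac{\delta_{k,i}^2}{p_i}
 \le\frac\tau\beta\Bigl(2\tau\norm{q_k}^2+\tfrac14\norm{\delta_k}_G^2\Bigr)
 \le\frac{2\tau}\beta Q_k.
\]
The identity \eqref{eq:memory} with $W=\Lambda$ gives $2\beta\ip{q_k}{\delta_k}_\Lambda\le\EE_k\norm{q_{k+1}}_\Lambda^2-\norm{q_k}_\Lambda^2$. Put $\alpha_k=(\EE\norm{\zeta_k-\omega_{k+1}}^2)^{1/2}$. Taking expectations, we find
\begin{equation}\label{eq:A1}
\begin{split}
 \EE\norm{\zeta_{k+1}-\omega_{k+1}}^2+2\tau\EE D_k
 \le{}&\alpha_k^2+2\tau\cD(y_{k+1})\\
 &+\frac\tau\beta\,\EE\bigl[2Q_k+\norm{q_{k+1}}_\Lambda^2-\norm{q_k}_\Lambda^2\bigr].
\end{split}
\end{equation}

Next we account for the motion of the comparison point. Let $L_k=\norm{\omega_{k+1}-\omega_k}$, so that $L=\sum_{k<K}L_k$, and let $\alpha=\max_{k<K}\alpha_k$. The Hilbert space inequality $\norm X^2\le\norm Y^2+2\norm X\norm{X-Y}$ gives
\begin{equation}\label{eq:A2}
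 \alpha_k^2\le\EE\norm{\zeta_k-\omega_k}^2+2\alpha L_k.
\end{equation}
We also have
\[
 \sum_{j<k}\EE Q_j\le\Psi_0-\EE\Psi_k,\qquad
 \norm{q_k}_\Lambda^2\le2\Psi_k,\qquad
 \norm{\zeta_0-\omega_0}^2=\norm{\Lambda q_0}^2\le\frac\tau\beta\norm{q_0}_\Lambda^2.
\]
Sum \eqref{eq:A1} and \eqref{eq:A2} and insert these three bounds. For $0\le k\le K$, this yields
\begin{equation}\label{eq:A3}
 \EE\norm{\zeta_k-\omega_k}^2+2\tau\sum_{j<k}\EE D_j\le B+2\alpha\sum_{j<k}L_j,
 \qquad B=\frac{2\tau\Psi_0}\beta+2\tau\sum_{j=1}^K\cD(y_j).
\end{equation}
Let $H=B+2\alpha L$. By \eqref{eq:A2} and \eqref{eq:A3}, we have $\alpha^2\le H$. Hence $H\le B+H/2+2L^2$, that is, $H\le2B+4L^2$. The case $k=K$ of \eqref{eq:A3} now gives
\[
 \sum_{k<K}\EE D_k\le\frac{2\Psi_0}\beta+2\sum_{k=1}^K\cD(y_k)+\frac{2L^2}\tau.
\]
Finally, \eqref{eq:upper} gives $\sum_{k=0}^K\EE\Psi_k\le\Psi_0+\sum_{k<K}\EE D_k+5\Psi_0/(4\beta)$. Since $1\le1/(4\beta)$, inequality \eqref{eq:compare} follows.\qed

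\section{Proofs for the constrained geometries}\label{app:geometry}

\subsection{Proof of Proposition~\ref{prop:plq}}
The domain of $f$ is polyhedral, so $\hat x$ exists. The conjugate $f^*$ is piecewise linear-quadratic \cite[Theorem~11.14]{RW} and differentiable. Hence $r$ is piecewise affine, and the graph of $r^{-1}$ is a finite union of polyhedra. Such a multifunction is locally upper Lipschitz at every point \cite[Proposition~1]{Robinson}. Thus there are $\kappa,\epsilon>0$ such that every $v$ with $\norm{r(v)}\le\epsilon$ lies within distance $\kappa\norm{r(v)}$ of a zero $\hat v$ of $r$. By Lemma~\ref{lem:basic}, $\cD(\hat v)=0$. Convexity gives
\[
 \cD(v)\le\ip{r(v)}{v-\hat v}\le\kappa\norm{r(v)}^2.
\]
By \eqref{eq:breg}, this applies whenever $\cD(v)\le\mu\epsilon^2/(2\norm A^2)$. Together with \eqref{eq:excess}, it proves the first part.

For the second part, fix $v$ and write $u=A^\top v$, $x=\relu(u)$, and $r=r(v)$. For $t\in[0,1]$, let $x^t$ be the nonnegative solution of least norm for the right-hand side $b^t=\hat b+tr$. By the optimality conditions, $x^t$ is the unique point of the form $\relu(A^\top y)$ with image $b^t$. In particular, $x^0=\hat x$ and $x^1=x$. For $I\subseteq\{1,\dots,n\}$, consider the set of $t\in[0,1]$ for which some $y$ satisfies
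\[
 A_I^\top y\ge0,\qquad A_{I^c}^\top y\le0,\qquad A_IA_I^\top y=b^t.
\]
This set is a projection of a polyhedron, hence a closed interval, possibly empty. On it, $x^t$ equals $A_I^\dagger b^t$ on $I$ and vanishes elsewhere. Since these finitely many intervals cover $[0,1]$,
\[
 \norm{x-\hat x}\le\norm r/\widetilde\sigma.
\]
Now $\cD(v)=\frac12\norm{x-\hat x}^2+\ip{x-u}{\hat x}$. If $x$ is positive on $\supp\hat x$, the last term vanishes and $\norm r^2\ge2\widetilde\sigma^2\cD(v)$. Otherwise $\norm{x-\hat x}\ge|\hat x|_{\min}$. If $\cD(v)\le\bar D$, this gives $\norm r^2\ge\widetilde\sigma^2|\hat x|_{\min}^2\,\cD(v)/\bar D$.\qed

\subsection{Proof of Proposition~\ref{prop:entropy}}
\emph{Part 1.} Let $x=\softmax(A^\top v)$ and $\nu=\sum_{j\notin J}x_j$. Let $\bar x$ equal $x/(1-\nu)$ on $J$ and zero elsewhere. Then
\begin{equation}\label{eq:B1}
 \cD(v)=\KL(\hat x\Vert\bar x)-\log(1-\nu),\qquad
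 s(v)=\ip cx,\qquad \nu\le s(v)/c_{\min}.
\end{equation}
The positive vector $\hat x_J$ minimizes the negative entropy under linear equations. The multiplier rule gives $\hat x_J=\softmax(A_J^\top\hat v)$ for some $\hat v$. Let $Y=\range(\Sigma)$, which is the span of the vectors $A_j-\hat b$ with $j\in J$. Let $\xi$ be the orthogonal projection of $v-\hat v$ onto $Y$, and define
\[
 \phi(\xi)=\log\sum_{j\in J}\hat x_j\exp\ip{\xi}{A_j-\hat b}.
\]
For $j\in J$, we have $\bar x_j=\hat x_j\exp(\ip\xi{A_j-\hat b}-\phi(\xi))$. Therefore
\[
 \KL(\hat x\Vert\bar x)=\phi(\xi),\qquad A\bar x-\hat b=\nabla\phi(\xi).
\]
The function $\phi$ is smooth and convex. Its value and gradient vanish at zero, and its Hessian there is $\Sigma$, which is positive definite on $Y$. By \eqref{eq:B1} and \eqref{eq:breg}, the quantities $\xi$, $\nu$, and $r(v)$ tend to zero uniformly as $\cD(v)\to0$. The terms $o(1)$ below refer to this limit.

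Taylor's formula and $\norm{\Sigma\xi}^2\ge\lambda_+\ip\xi{\Sigma\xi}$ give
\[
 \phi(\xi)\le\frac{1+o(1)}{2\lambda_+}\norm{A\bar x-\hat b}^2.
\]
If $Y=\{0\}$, both sides are zero. Since $\norm{x-\bar x}_1=2\nu$, we also have $\norm{A\bar x-\hat b}^2\le\norm{r(v)}^2+o(1)\,\nu$. Inserting these estimates in \eqref{eq:B1} yields
\[
 \cD(v)\le(1+o(1))\Bigl(\frac{\norm{r(v)}^2}{2\lambda_+}+\frac{2s(v)}{2c_{\min}}\Bigr).
\]
The claim follows from \eqref{eq:excess} and Theorem~\ref{thm:main}.

\emph{Part 2.} When row $i$ is drawn, $q_{k+1,i}=(1-\beta/p_i)q_{k,i}+(\beta/p_i)r_{k,i}$, and the other entries do not change. Hence
\[
 \EE_k\norm{q_{k+1}}_1\le\norm{q_k}_1-\beta\norm{q_k}_1+\beta\norm{r_k}_1.
\]
Consider the event $\sum_k\norm{r_k}<\infty$. On it, the Robbins--Siegmund lemma shows that $\sum_k\norm{q_k}$ and $\sum_k\norm{\delta_k}$ are almost surely finite. By \eqref{eq:vupdate}, the sequence $\tilde v_k-(k+1)\tau w$ is then bounded. Choose $j\notin J$ with $c_j=0$, and choose $l\in J$. Since $\ip w{A_j-A_l}=c_l-c_j=0$, the sequence
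\[
 \log(x_{k,j}/x_{k,l})=\ip{\tilde v_k}{A_j-A_l}
\]
is bounded. By Theorem~\ref{thm:conv}, it tends to $-\infty$ almost surely. The event therefore has probability zero.

\emph{Part 3.} Let $Z=\{j:c_j=0\}\supseteq J$. The convex hull $F$ of the columns $A_j$ with $j\in Z$ is the face of the polytope $A\Delta_n$ on which $\ip w\cdot$ is maximal. It contains $\hat b$.

Suppose that $\hat b$ lies in the relative interior of $F$. Then some $x'\in\Delta_n$ with support $Z$ satisfies $Ax'=\hat b$. If $J\ne Z$, the directional derivative of $f$ at $\hat x$ toward $x'$ is $-\infty$, contrary to optimality. So $J=Z$ and $c_{\min}>0$.

Otherwise $\hat b$ lies in a face $F'$ with $\dim F'<\dim F$. Then $b=\hat b+w$ belongs to $F'+(F-F)^\perp$, a set of dimension at most $m-1$. There are only finitely many pairs of faces.\qed

\end{document}
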